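\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Comp}{\operatorname{Comp}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathbb E}
\newcommand{\bK}{\mathbf K}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{assumption*}{Assumption}

\title{Instance-Optimal PAC--Bayes Bounds on Exact and Approximate\\ Quotient Parameter Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC--Bayes bounds for overparameterized models improve when the KL divergence \(K\) is measured after identifying parameters related by a symmetry. Existing quotient bounds need the symmetry to be exact, and they insert \(K\) into a complexity function that is the same for every model. We remove both restrictions. For any model, bounded loss, prior and nested family of exact or approximate quotients, we construct a complexity function from the sample and the prior alone.

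For an exact quotient and sample size \(n\), this function is always smaller than McAllester's. It also equals \(1+o(1)\) times the smallest function of \(K\) that is valid for the given model, data distribution and sample, whenever that optimum is large compared with \(K/n\) and the confidence term. We prove that no distribution-free certificate can avoid an excess of order \(K/n\).

We bound the new certificate explicitly in two settings. If the symmetry holds only up to an error \(\varepsilon\), the within-orbit divergence is discounted by a factor of order \(\varepsilon^2\). If the model averages \(N\) interchangeable units, the quotient divergence is divided by \(N\), and this rate is sharp.
\end{abstract}

\section{Introduction}

A model with many parameters usually has many ways to express one predictor. Let \(\mathcal B\) be the parameter space, and let \(f_b:\mathcal X\to\mathcal Y\) be the predictor defined by \(b\in\mathcal B\). A PAC--Bayesian certificate compares a learned posterior \(Q^b\) on \(\mathcal B\) with a prior \(P^b\) fixed in advance, and pays for \(\KL(Q^b\Vert P^b)\). If a group acts on \(\mathcal B\) without changing \(f_b\), part of this payment is unnecessary.

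Aladrah and Anselmi \cite[Theorem~1]{AA} remove that part. They push both measures to the orbit space, obtaining \(Q^u\) and \(P^u\), and bound the difference between the population and empirical Gibbs risks by \(\Comp_{n,\delta}(K)\), where \(K=\KL(Q^u\Vert P^u)\le\KL(Q^b\Vert P^b)\). The nondecreasing function \(\Comp_{n,\delta}\) is taken from an existing PAC--Bayes inequality. Their choice is McAllester's \cite{McA}:
\begin{equation}\label{eq:source}
\Comp_{n,\delta}(K)=\sqrt{\frac{K+\log(1/\delta)+\log n+2}{2n-1}}.
\end{equation}
What is the smallest function that can take its place for a given model, and can it be found from the sample?

A simple example shows how much is at stake. Consider \(f_b(x)=N^{-1}\sum_{k=1}^Na_kc_kx\), with bounded inputs, a Lipschitz loss, and bounded independent pairs \((a_k,c_k)\) under the prior. Rescalings and permutations of the pairs preserve the predictor. However, the prior concentrates as \(N\) grows, so a posterior that lowers the empirical risk by a fixed amount has \(K\) at least of order \(N\) on every exact quotient. The term \eqref{eq:source} is then vacuous for \(N\gg n\), although the model is a regression with one coefficient. Further quotienting cannot repair this. The complexity function itself has to change.

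Our first contribution determines that function to leading order. We allow a chain of quotients of which only the finest must preserve the loss, and the finest may be the parameter space itself. From the prior and the sample we form a Rademacher average of a nested log-partition function. Theorem~\ref{thm:main} turns it into a certificate and compares the result with every other certificate based on the same divergences, including those that know the data distribution. The main step is a two-way symmetrization inequality in which the classical factor \(2\) becomes \(1+o(1)\).

Our second contribution concerns the limits and the size of the improvement. Theorem~\ref{thm:lower} shows that an excess of order \(K/n\) over the optimum is unavoidable. Propositions~\ref{prop:approx} and~\ref{prop:wide} give closed-form bounds for approximate symmetries and for averaged units. In the second case the gain over \eqref{eq:source} is of order \(\sqrt N\), up to the confidence term.

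\subsection{Related Work}

Data processing has been used to reduce the PAC--Bayesian divergence for symmetries of the data \cite{Lyle,BO}, for rescalings of ReLU networks \cite{RGGG}, and for general parameter symmetries \cite{AA}. Honavar et al.~\cite{Hon} identify all parameters with the same predictive behavior, and show that the resulting divergence is the least among behaviorally equivalent posteriors. These results reduce the argument of the complexity function. We optimize the function, and our theorem applies on top of any such exact quotient.

Rademacher averages of KL balls are a known route to PAC--Bayes bounds \cite{KST,YSR}. That route applies symmetrization and then bounds the average by an exponential moment. The factor-two and factor-four estimates in Theorem~\ref{thm:main} also come from classical symmetrization \cite{LT}, and we do not claim that idea as new. The new point is the leading constant one, uniformly over priors and chains of quotients. For general function classes this constant is false: under a nonatomic law, the class of all measurable \([0,1]\)-valued functions has uniform deviation \(1\) and Rademacher average \(1/2\). Our notion of optimality also differs from that of \cite{Foong}, which concerns the best bound obtainable from the standard model-independent proof.

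Our comparison uses Lindeberg replacement for soft maxima, as in \cite{Cha} and in the bootstrap theory for maxima of finitely many sums \cite{CCK}. We combine it with self-concordance in the sense of Bach \cite{Bach}, which makes the replacement error multiplicative. Expected soft maxima of Gaussian processes, maximized over the prior, are characterized up to universal constants in \cite{CR}.

Divergences at several resolutions appear in the chained PAC--Bayes bounds of Audibert and Bousquet \cite{AB}, and nested entropic regularization appears in \cite{AsAb}. These give upper bounds in terms of the divergences, whereas we identify the best such bound for each model. Bounds that replace KL by a transport cost \cite{Amit,BOF} use different information about the posterior and lie outside our comparison.

\section{Optimal PAC--Bayesian bound on quotient parameter spaces}

Let \(S=(Z_1,\dots,Z_n)\sim\mathcal D^n\) be the certification sample, with \(n\ge8\), and fix \(\delta\in(0,1)\). The loss takes values in \([0,1]\). The prior and the following structure are chosen independently of \(S\).

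\begin{assumption*}[Chain of quotients]
There are standard Borel spaces and measurable maps
\[
\mathcal B\longrightarrow U_J\longrightarrow\cdots\longrightarrow U_1\longrightarrow U_0=\{\ast\}.
\]
The loss of \(f_b\) at \(z=(x,y)\) is a jointly measurable function \(\ell(u,z)\) of \(z\) and the image \(u\in U_J\) of \(b\). The numbers \(w_1,\dots,w_J\in(0,1]\) satisfy \(|\ell(u,z)-\ell(u',z)|\le w_j\) whenever \(u\) and \(u'\) have the same image in \(U_{j-1}\).
\end{assumption*}

The choice \(w_j=1\) is always allowed, so no invariance is required of the coarser maps. The setting of \cite{AA} is \(J=1\), with \(U_1\) the orbit space. For a group that does not exactly preserve the predictor, take \(J=2\), with \(U_2=\mathcal B\) and \(U_1\) the orbit space.

From now on \(P\) and \(Q\) denote the images of the prior and posterior on \(U_J\). Every \(Q\ll P\) is such an image, since its density can be pulled back to \(\mathcal B\). Put
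\[
R(u)=\E\,\ell(u,Z_1),\qquad \widehat R_S(u)=\frac1n\sum_{i=1}^n\ell(u,Z_i),
\]
and write \(R(Q)\), \(\widehat R_S(Q)\) for their averages under \(Q\). Let \(K_j(Q)\) be the KL divergence between the images of \(Q\) and \(P\) on \(U_j\). By data processing, \(\bK(Q)=(K_1(Q),\dots,K_J(Q))\) has nondecreasing entries. We consider only posteriors with \(K_J(Q)<\infty\), and \(\bK\) always denotes a vector with \(0\le K_1\le\dots\le K_J<\infty\).

Our benchmark is the largest gap compatible with given divergences:
\begin{equation}
G_S^\pm(\bK):=\sup\bigl\{\pm\bigl(R(Q)-\widehat R_S(Q)\bigr):K_j(Q)\le K_j\text{ for all }j\bigr\}.
\end{equation}
Suppose that a nondecreasing function \(C\) satisfies \(R(Q)\le\widehat R_S(Q)+C(\bK(Q))\) for all \(Q\) on the sample \(S\). Then \(C\ge G_S^+\). Thus \(G_S^+\) is exactly the smallest valid complexity function. It cannot be used directly because it depends on \(\mathcal D\).

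To estimate it, we pass to a penalized form. For bounded measurable \(X:U_J\to\mathbb R\) and \(\tau\in[0,\infty)^J\), let
\begin{equation}\label{eq:phi}
\Phi_\tau(X):=\sup_Q\bigl\{\E_QX-\tau\cdot\bK(Q)\bigr\}.
\end{equation}
For a function \(h\) on \((0,\infty)^J\), let
\[
\mathcal L[h](\bK):=\inf_{\tau\in(0,\infty)^J}\frac{\tau\cdot\bK+h(\tau)}{n}.
\]
Finally, put \(v_z=R-\ell(\cdot,z)\) and \(V=\sum_iv_{Z_i}=n(R-\widehat R_S)\).

\begin{proposition}\label{prop:dual}
Let \(P_j(\cdot\mid u_{j-1})\) be the prior conditional law of \(u_j\in U_j\) given its image in \(U_{j-1}\). For \(\tau\in(0,\infty)^J\), set \(T_j=\tau_j+\dots+\tau_J\), \(X_J=X\), and
\begin{equation}\label{eq:rec}
X_{j-1}(u_{j-1})=T_j\log\int e^{X_j(u_j)/T_j}\,P_j(du_j\mid u_{j-1}).
\end{equation}
Then \(\Phi_\tau(X)=X_0\). Moreover,
\(G_S^\pm(\bK)\le D_S^\pm(\bK):=\mathcal L[\tau\mapsto\Phi_\tau(\pm V)](\bK)\),
with equality if \(K_1>0\).
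\end{proposition}

Let \(\sigma_1,\dots,\sigma_n\) be independent uniform signs. The observable counterpart of \(G_S^\pm\) is
\begin{equation}\label{eq:A}
A_S:=\mathcal L\Bigl[\tau\mapsto\E_\sigma\Phi_\tau\Bigl(\sum_i\sigma_i\ell(\cdot,Z_i)\Bigr)\Bigr].
\end{equation}
For a single quotient this reads
\[
A_S(K)=\inf_{\tau>0}\frac\tau n\Bigl(K+\E_\sigma\log\int e^{\sum_i\sigma_i\ell(u,Z_i)/\tau}P(du)\Bigr).
\]
We compare the two quantities through their deterministic versions. With \(V^\sigma=\sum_i\sigma_iv_{Z_i}\), define
\[
G^\pm:=\mathcal L[\tau\mapsto\E\Phi_\tau(\pm V)],\qquad
A:=\mathcal L[\tau\mapsto\E\Phi_\tau(V^\sigma)],\qquad
\rho(\bK):=\sum_{j=1}^J\sqrt{\frac{3w_jK_j}{n}}.
\]
Taking \(Q=P\) in \eqref{eq:phi} shows that \(G^\pm\), \(A\) and \(A_S\) are nonnegative.

\begin{proposition}[Symmetrization with constant one]\label{prop:sym}
For every \(\bK\),
\begin{equation}\label{eq:sharp}
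\Bigl|\sqrt{G^\pm(\bK)}-\sqrt{A(\bK)}\Bigr|\le\rho(\bK).
\end{equation}
In addition, \(G^\pm\le2A\) and \(A\le G^++G^-\).
\end{proposition}

The random quantities stay close to the deterministic ones. Set
\[
\eta:=\sqrt{\frac{J\log(3n^2)+\log(12/\delta)}{2n}}+\frac1{2\sqrt n}+\frac{J+3}{n}.
\]

\begin{proposition}\label{prop:conc}
With probability at least \(1-\delta/2\), simultaneously for all \(\bK\) with \(K_J\le e^n\),
\[
|D_S^\pm(\bK)-G^\pm(\bK)|\le\eta,\qquad |A_S(\bK)-A(\bK)|\le\eta.
\]
\end{proposition}

We can now define the certificate:
\begin{equation}\label{eq:cert}
\Comp_S^\star(\bK):=\min\left\{
\Bigl(\sqrt{A_S(\bK)+\eta}+\rho(\bK)\Bigr)^2+\eta,\;\;
2A_S(\bK)+3\eta,\;\;
\sqrt{\frac{K_J+\log(4\sqrt n/\delta)}{2n}}\right\}.
\end{equation}
If \(K_J>e^n\), only the last entry is kept. This function is nondecreasing and does not involve \(\mathcal D\).

\begin{theorem}\label{thm:main}
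Under the chain-of-quotients assumption, \(\Comp_S^\star(\bK)<\Comp_{n,\delta}(K_J)\) for all \(S\) and \(\bK\). For every \(\mathcal D\), the following statements hold together with probability at least \(1-\delta\).
\begin{enumerate}
\item[(i)] For every posterior \(Q\),
\[
|R(Q)-\widehat R_S(Q)|\le\Comp_S^\star(\bK(Q)).
\]
\item[(ii)] For every \(\bK\) with \(K_1>0\) and \(K_J\le e^n\),
\begin{align}
\Comp_S^\star(\bK)&\le\Bigl(\sqrt{G_S^+(\bK)+3\eta}+2\rho(\bK)\Bigr)^2+\eta,\label{eq:opt1}\\
\Comp_S^\star(\bK)&\le2\bigl(G_S^+(\bK)+G_S^-(\bK)\bigr)+9\eta.\label{eq:opt2}
\end{align}
\end{enumerate}
\end{theorem}

For \(J=1\), part (i) is the quotient bound of \cite{AA} with a strictly smaller complexity term. Part (ii) says that little room remains. By \eqref{eq:opt1},
\[
\Comp_S^\star(K)=(1+o(1))\,G_S^+(K)\qquad\text{whenever}\qquad G_S^+(K)\gg K/n+\eta.
\]
For \(K\le n\), the excess over \(G_S^+\) is \(O((K/n)^{3/4}+\eta)\), with an absolute constant. By contrast, the excess of \eqref{eq:source} can be as large as \(\sqrt{K/(2n)}\). Inequality \eqref{eq:opt2} remains informative for \(K\gg n\): up to \(9\eta\), the certificate is within a factor four of the best two-sided one. The theorem holds for every sample-independent prior, including the implicit-bias priors of \cite{AA}.

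The term \(\rho^2=3w_1K/n\) cannot be removed by choosing a different construction.

\begin{theorem}[Cost of not knowing the distribution]\label{thm:lower}
Let \(M\) be an integer with \(40\le K:=\log M\le n\), and let \(w\in(0,1]\). Take \(J=1\), the uniform prior on \(U_1=\{1,\dots,M\}\), and \(\ell(u,z)=wz_u\) for \(z\in\{0,1\}^M\). Suppose that a measurable function \(C(S)\) satisfies \(G_S^+(K)\le C(S)\) with probability at least \(1-\delta\) under every data distribution. Then, under some data distribution,
\[
C(S)\ge\max\Bigl\{2G_S^+(K),\;G_S^+(K)+\frac{wK}{16n}\Bigr\}
\]
with probability at least \(0.99-\delta\).
\end{theorem}

\section{Explicit certificates}

Any upper bound on \(A_S\) may be substituted into \eqref{eq:cert}. We first use this for a symmetry that is slightly broken. Let \(\phi:\mathcal B\to U_1\) be the orbit map and let \(U_2=\mathcal B\). Write \(\bK=(K^u,K^b)\), and let \(\Delta_\phi=K^b-K^u\) be the within-orbit divergence of \cite{AA}.

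\begin{proposition}[Approximate symmetry]\label{prop:approx}
Fix \(S\) and \(\varepsilon\in[0,1/2]\). Suppose that some measurable \(\bar\ell:U_1\to[0,1]^n\) satisfies
\[
\frac1n\sum_{i=1}^n\bigl(\ell(b,Z_i)-\bar\ell_i(\phi(b))\bigr)^2\le\varepsilon^2
\qquad\text{for \(P\)-almost every }b.
\]
If \(\Delta_\phi\ge4\varepsilon^2K^b\), then
\begin{equation}\label{eq:approx}
A_S(K^u,K^b)\le\sqrt{\frac{(1-4\varepsilon^2)K^u}{2n}}+\sqrt{\frac{4\varepsilon^2\Delta_\phi}{2n}}.
\end{equation}
\end{proposition}

At \(\varepsilon=0\), the right side is the quotient term \(\sqrt{K^u/(2n)}\). By Cauchy--Schwarz it never exceeds the parameter-space term \(\sqrt{K^b/(2n)}\), and it is strictly smaller when \(\Delta_\phi>4\varepsilon^2K^b\). The symmetry only has to hold approximately on the observed sample, and neither \(\bar\ell\) nor \(\varepsilon\) enters the definition of the certificate. Expression \eqref{eq:approx} has the form of the ground-state energy of Derrida's two-level generalized random energy model \cite{Der}.

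\subsection{Case study: averaged units}

Let \(b=(b_1,\dots,b_N)\), with prior \(P^b=p^{\otimes N}\), and suppose that the loss of \(b\) at \(z\) is
\begin{equation}\label{eq:avg}
\Psi_z\Bigl(\frac1N\sum_{k=1}^Nh(b_k,z)\Bigr).
\end{equation}
Here \(h\) takes values in the Euclidean unit ball of \(\mathbb R^d\), and \(\Psi_z\) is a \(\Lambda\)-Lipschitz map into \([0,1]\). This covers the example of the introduction and two-layer mean-field networks with bounded neurons. After rescaling \(h\), it also covers Query--Key attention with logits normalized by the head dimension \(N\), provided the inputs and columns are bounded, the value matrix is fixed and the loss is Lipschitz. In that case a unit is one pair of query and key columns.

\begin{proposition}\label{prop:wide}
For the model \eqref{eq:avg}, let \(J=1\) and let \(U_1\) be any quotient through which the loss factors. For every sample and every posterior,
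\begin{equation}\label{eq:Klarge}
K_1(Q)\ge\frac{N}{2\Lambda^2}\bigl(\widehat R_S(P)-\widehat R_S(Q)\bigr)^2.
\end{equation}
For every sample and every \(K\le e^n\),
\begin{equation}\label{eq:wide}
\Comp_S^\star(K)\le4\Lambda\sqrt{\frac{K}{Nn}}+3\eta.
\end{equation}
For every \(N\) and \(n\), there are a model of this form with \(\Lambda=1/2\) and a data distribution for which \(G_S^+(K)\ge\frac14\min\{1,\sqrt{K/(Nn)}\}\) for all \(S\) and \(K\).
\end{proposition}

Consider a posterior that improves on the empirical risk of the prior by \(\gamma>0\). By \eqref{eq:Klarge}, the term \eqref{eq:source} exceeds one once \(N\ge4n\Lambda^2/\gamma^2\). This is true for every exact quotient, including those of \cite{AA,RGGG,Hon}. If the posterior spends \(\kappa\) nats per unit, with \(\kappa N\le e^n\), the new complexity term is at most \(4\Lambda\sqrt{\kappa/n}+3\eta\). The units need not be independent under the posterior.

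\section{Conclusion}

Passing to a quotient reduces the divergence in a PAC--Bayes bound, but it does not say how much each remaining nat should cost. We have shown that the sample and the prior determine this cost to leading order, for exact and approximate symmetries alike, once the optimal gap is large compared with \(\rho^2+\eta\). The resulting certificate can be small when \eqref{eq:source} is vacuous on every exact quotient.

Three limitations remain. First, optimality is relative to complexity terms that see the posterior only through its KL divergences. A bound that also uses its empirical risk or variance can be smaller for a particular posterior; the PAC--Bayes-kl bound \eqref{eq:maurer} holds on the same event as ours, so the better of those two may be used. Second, Theorem~\ref{thm:lower} shows that the term \(\rho^2\) in \eqref{eq:opt1} is needed, but we do not know whether the cross term \(\rho\sqrt{G_S^+}\) has the best order. Third, we have not studied the computational cost of evaluating \eqref{eq:A}, and we report no experiments.

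\appendix
\numberwithin{equation}{section}
\section{Proofs}

The results are proved in the order in which they were stated. We use the Gibbs variational principle: for bounded \(X\) and \(T>0\),
\[
\sup_\nu\{\E_\nu X-T\KL(\nu\Vert\mu)\}=T\log\E_\mu e^{X/T},
\]
with the supremum attained at \(d\nu\propto e^{X/T}d\mu\). We also use the bounded-differences inequality \cite{McD}. If a function \(F\) of \(k\) independent variables changes by at most \(c\) when one of them changes, then \(\log\E e^{\lambda(F-\E F)}\le\lambda^2kc^2/8\), and hence \(\Pr(|F-\E F|>t)\le2e^{-2t^2/(kc^2)}\). The case \(k=1\) of the first bound is Hoeffding's lemma.

By \eqref{eq:phi}, \(\Phi_\tau(X)\) is nonincreasing in \(\tau\). In \(X\) it is convex, nondecreasing and \(1\)-Lipschitz for the supremum norm, and it commutes with adding constants. Moreover, for \(c>0\),
\begin{equation}\label{eq:hom}
\Phi_{c\tau}(cX)=c\,\Phi_\tau(X),\qquad
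\Phi_{\tau+\tau'}(X+X')\le\Phi_\tau(X)+\Phi_{\tau'}(X').
\end{equation}
For \(c\ge1\), convexity of KL gives \(K_j\bigl(Q/c+(1-1/c)P\bigr)\le K_j(Q)/c\). With \(\osc X=\sup X-\inf X\), it follows that
\begin{equation}\label{eq:lip}
\Phi_{c\tau}(X)\ge\Phi_\tau(X)-(1-1/c)\osc X.
\end{equation}

\subsection{Proposition~\ref{prop:dual}}

Put \(K_0=0\) and \(\Delta_j=K_j(Q)-K_{j-1}(Q)\), so that \(\tau\cdot\bK(Q)=\sum_jT_j\Delta_j\). By the chain rule, \(\Delta_j\) is the \(Q\)-average of the divergence from \(P_j(\cdot\mid u_{j-1})\) of the corresponding conditional law under \(Q\). The Gibbs principle gives
\[
\E_QX_j-T_j\Delta_j\le\E_QX_{j-1}.
\]
Summing over \(j\) yields \(\Phi_\tau(X)\le X_0\). Equality holds for the measure \(\mu_X\) obtained by composing the tilted kernels \(e^{(X_j-X_{j-1})/T_j}P_j\).

The problem defining \(G_S^\pm\) maximizes a bounded linear functional over the convex set \(\{Q:K_J(Q)<\infty\}\), subject to \(J\) finite convex constraints. Its Lagrangian dual is \(D_S^\pm\). Indeed, restricting the multipliers to be strictly positive does not change the infimum, because \(\Phi_\tau\) is nonincreasing in \(\tau\). Weak duality gives the inequality. If \(K_1>0\), then \(Q=P\) is strictly feasible, and Slater's condition gives equality.

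\subsection{Proposition~\ref{prop:sym}}

Fix \(\tau\in(0,\infty)^J\), and set
\[
a=\sum_j\frac{6w_j}{\tau_j},\qquad m=m(\tau)=1+\frac a2.
\]

\paragraph{Third derivative.}
Fix a bounded \(X\) and a point \(z\). Let \(y_j(s)\) be the \(j\)th function in \eqref{eq:rec} when the recursion starts from \(X+sv_z\). All functions and their derivatives are bounded locally in \(s\), so we may differentiate under the integrals. Let \(\langle\cdot\rangle\) denote the average under \(P_j(\cdot\mid u_{j-1})\) tilted by \(e^{y_j(s)/T_j}\), and put \(\zeta=y_j'-\langle y_j'\rangle\). Then
\[
y_{j-1}'=\langle y_j'\rangle,\qquad
y_{j-1}''=\langle y_j''\rangle+\frac{\langle\zeta^2\rangle}{T_j},\qquad
y_{j-1}'''=\langle y_j'''\rangle+\frac{3\langle y_j''\zeta\rangle}{T_j}+\frac{\langle\zeta^3\rangle}{T_j^2}.
\]
Since \(y_J'=v_z\) and \(y_J''=0\), every \(y_j''\) is nonnegative. Also, outside a prior-null set, \(y_j'(u_j)\) is an average of \(v_z\) over the points of \(U_J\) above \(u_j\). On the points above a fixed \(u_{j-1}\), both \(\ell(\cdot,z)\) and \(R\) vary by at most \(w_j\). Therefore \(|\zeta|\le2w_j\).

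Consequently, if \(|y_j'''|\le c\,y_j''\), then \(|y_{j-1}'''|\le(c+6w_j/T_j)\,y_{j-1}''\). We start from \(c=0\) at \(j=J\) and use \(T_j\ge\tau_j\). For \(y(s):=y_0(s)=\Phi_\tau(X+sv_z)\), this gives
\begin{equation}\label{eq:sc}
|y'''|\le a\,y'',\qquad y'(0)=\E_{\mu_X}v_z.
\end{equation}

\paragraph{Comparison of remainders.}
Let \(\psi(s)=y(s)-y(0)-sy'(0)\) and \(H(x)=e^x-1-x\). By \eqref{eq:sc} and Gr\"onwall's inequality, \(y''(0)e^{-a|s|}\le y''(s)\le y''(0)e^{a|s|}\). Integrating twice,
\[
\frac{y''(0)}{a^2}H(-a|s|)\le\psi(s)\le\frac{y''(0)}{a^2}H(a|s|).
\]
For \(x\ge0\), the inequality \(\tanh(x/2)\le x/2\) is equivalent to \(e^{-x}\ge(2-x)/(2+x)\). It gives \(H(-x)\ge x^2/(2+x)\), and also \(H(x)\le x^2/(2-x)\) when \(x<2\). Since \(a/m=2a/(2+a)<2\), we obtain
\[
H(a/m)\le\frac{a^2}{2+a}\le H(-a).
\]
Hence
\begin{equation}\label{eq:rem}
\max\{\psi(1/m),\psi(-1/m)\}\le\min\{\psi(1),\psi(-1)\}.
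\end{equation}

\paragraph{Replacement.}
We change the sum \(\pm V/m\) into \(V^\sigma\) one term at a time. At step \(i\), the sum \(X\) of the other terms is independent of \((Z_i,\sigma_i)\), and
\[
\Phi_\tau(X+sv_{Z_i})=\Phi_\tau(X)+s\,\E_{\mu_X}v_{Z_i}+\psi(s).
\]
Because \(\E v_{Z_i}(u)=0\) for every \(u\), the middle term has mean zero both for \(s=\pm1/m\) and for \(s=\sigma_i\). By \eqref{eq:rem}, the step does not decrease the expectation. Thus \(\E\Phi_\tau(\pm V/m)\le\E\Phi_\tau(V^\sigma)\). The same argument with \(s=\sigma_i/m\) and \(s=\pm1\) gives \(\E\Phi_\tau(V^\sigma/m)\le\E\Phi_\tau(\pm V)\). By \eqref{eq:hom},
\begin{equation}\label{eq:two}
\E\Phi_{m\tau}(\pm V)\le m\,\E\Phi_\tau(V^\sigma),\qquad
\E\Phi_{m\tau}(V^\sigma)\le m\,\E\Phi_\tau(\pm V).
\end{equation}

\paragraph{Optimization.}
Let \(\theta\in(0,\infty)^J\). Apply the first inequality of \eqref{eq:two} at \(\tau+\theta\), and use \(m(\tau+\theta)\le m(\theta)\) and \(\Phi_{\tau+\theta}\le\Phi_\tau\). This gives
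\[
G^\pm(\bK)\le m(\theta)\,\frac{(\tau+\theta)\cdot\bK+\E\Phi_\tau(V^\sigma)}{n}.
\]
Take the infimum over \(\tau\) and choose \(\theta_j=t\sqrt{3nw_j/K_j}\) with \(t>0\), letting \(\theta_j\to\infty\) if \(K_j=0\). We find
\[
G^\pm\le(1+\rho/t)(A+t\rho).
\]
Letting \(t\to\sqrt A\) gives \(G^\pm\le(\sqrt A+\rho)^2\). The second inequality of \eqref{eq:two} gives \(A\le(\sqrt{G^\pm}+\rho)^2\) in the same way. This proves \eqref{eq:sharp}.

\paragraph{Classical symmetrization.}
Let \(W\) and \(W^\sigma\) be defined like \(V\) and \(V^\sigma\), using an independent sample and the same signs. The processes \(\pm(V-W)\) and \(V^\sigma-W^\sigma\) have the same law. Jensen's inequality and \eqref{eq:hom} give
\begin{align*}
\E\Phi_{2\tau}(\pm V)&\le\E\Phi_{2\tau}(V^\sigma-W^\sigma)\le2\,\E\Phi_\tau(V^\sigma),\\
\E\Phi_{\tau+\tau'}(V^\sigma)&\le\E\Phi_{\tau+\tau'}(V-W)\le\E\Phi_\tau(V)+\E\Phi_{\tau'}(-V).
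\end{align*}
Adding the penalties and taking infima yields \(G^\pm\le2A\) and \(A\le G^++G^-\).

\subsection{Proposition~\ref{prop:conc}}

Let \(F_S(\tau)\) be any one of \(\Phi_\tau(V)\), \(\Phi_\tau(-V)\) and \(\E_\sigma\Phi_\tau(\sum_i\sigma_i\ell(\cdot,Z_i))\), and let \(F=\E F_S\). Both \(F_S\) and \(F\) are averages of functions \(\tau\mapsto\Phi_\tau(X)\) with \(\osc X\le2n\).

We first show that restricting \(\tau\) to \(I=[e^{-n},e^n]^J\) increases \(\mathcal L[F_S]\) and \(\mathcal L[F]\) by at most \((J+1)/n\). Suppose that some coordinate exceeds \(e^n\), and let \(k\) be the last such index. Lower all these coordinates to \(e^n\). This reduces \(\tau\cdot\bK\), leaves \(X_k\) in \eqref{eq:rec} unchanged, and keeps \(T_1,\dots,T_k\ge e^n\). The old value of \(X_0\) is at least \(\E_PX_k\), by Jensen's inequality. Each step of \eqref{eq:rec} is nonincreasing in \(T_j\), so by Hoeffding's lemma the new value is at most
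\[
e^n\log\E_P\exp(e^{-n}X_k)\le\E_PX_k+\frac{(2n)^2}{8e^n}\le\E_PX_k+1.
\]
Next raise all coordinates below \(e^{-n}\) to \(e^{-n}\). This does not increase \(\Phi_\tau\), and it adds at most \(J\) to \(\tau\cdot\bK\) because \(K_J\le e^n\). The claim follows.

Now consider the grid in \(I\) with coordinates \(e^{i/n}\), where \(i\) is an integer and \(|i|\le n^2\). It has at most \((3n^2)^J\) points. Changing one observation changes \(F_S(\tau)\) by at most one. By bounded differences and a union bound, with probability at least \(1-\delta/2\), all three choices of \(F_S\) satisfy
\[
\frac{|F_S(\tau)-F(\tau)|}{n}\le t_0:=\sqrt{\frac{J\log(3n^2)+\log(12/\delta)}{2n}}
\]
at every grid point. By monotonicity and \eqref{eq:lip}, rounding \(\tau\in I\) up to the grid decreases each of \(F_S\) and \(F\) by an amount in \([0,2]\). Therefore
\[
|\mathcal L[F_S](\bK)-\mathcal L[F](\bK)|\le t_0+\frac{J+3}{n}
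\]
for all \(\bK\) with \(K_J\le e^n\). This proves the statement for \(D_S^\pm\).

For \(A_S\), note that
\[
V^\sigma=-\sum_i\sigma_i\ell(\cdot,Z_i)+\frac12\sum_i\sigma_i+\Bigl(R-\frac12\Bigr)\sum_i\sigma_i.
\]
The second term is constant in \(u\) and has mean zero. The third has expected supremum norm at most \(\sqrt n/2\). Since the signs are symmetric, the third choice of \(F\) differs from \(\E\Phi_\tau(V^\sigma)\) by at most \(\sqrt n/2\), uniformly in \(\tau\). This accounts for the remaining term of \(\eta\).

\subsection{Theorem~\ref{thm:main}}

The comparison with \eqref{eq:source} follows from \(\log(4\sqrt n)<\log n+2\).

Write \(\operatorname{kl}\) for the divergence between Bernoulli laws. Maurer's theorem \cite{Mau}, applied on \(U_J\) at level \(\delta/2\), states that for \(n\ge8\), with probability at least \(1-\delta/2\),
\begin{equation}\label{eq:maurer}
\operatorname{kl}\bigl(\widehat R_S(Q)\,\Vert\,R(Q)\bigr)\le\frac{K_J(Q)+\log(4\sqrt n/\delta)}{n}\qquad\text{for all }Q.
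\end{equation}
Intersect this event with that of Proposition~\ref{prop:conc}. By Pinsker's inequality, the last entry of \eqref{eq:cert} bounds \(|R(Q)-\widehat R_S(Q)|\). If \(K_J\le e^n\), Propositions~\ref{prop:dual}--\ref{prop:conc} give
\[
G_S^\pm\le G^\pm+\eta\le\min\bigl\{(\sqrt A+\rho)^2,\,2A\bigr\}+\eta,\qquad A\le A_S+\eta.
\]
Evaluating at \(\bK=\bK(Q)\) shows that the first two entries are valid as well. This proves (i).

For (ii), the condition \(K_1>0\) gives \(D_S^\pm=G_S^\pm\), and hence \(G^\pm\le G_S^\pm+\eta\). Therefore
\[
A_S+\eta\le A+2\eta\le\bigl(\sqrt{G^+}+\rho\bigr)^2+2\eta
\le\Bigl(\sqrt{G_S^++3\eta}+\rho\Bigr)^2.
\]
Substitution into the first entry of \eqref{eq:cert} gives \eqref{eq:opt1}. Similarly,
\[
2A_S+3\eta\le2(G^++G^-)+5\eta\le2(G_S^++G_S^-)+9\eta,
\]
which gives \eqref{eq:opt2}.

\subsection{Theorem~\ref{thm:lower}}

We use the standard second-moment argument for sparse mixtures. Put \(q=K/(16n)\le1/16\). Under \(\mathcal D_0\), let the coordinates of \(Z\) be independent Bernoulli variables with mean \(q\). Then \(R\equiv wq\), so \(G_S^+(K)\le wq\) for every sample.

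Define a random alternative as follows. Mark each coordinate independently with probability \(\pi=M^{-2/3}\), and give the marked coordinates mean \(2q\). Let \(\mathbb P_1\) be the law of \(S\), averaged over the marks. Under both \(\mathbb P_1\) and \(\mathcal D_0^n\), the \(M\) coordinate sequences of the sample are independent. For Bernoulli laws with means \(2q\) and \(q\), we have \(1+\chi^2=(1-q)^{-1}\). Since \((1-q)^{-n}\le e^{2qn}=M^{1/8}\),
\[
1+\chi^2(\mathbb P_1\Vert\mathcal D_0^n)
=\bigl[1+\pi^2\bigl((1-q)^{-n}-1\bigr)\bigr]^M\le\exp(M^{-5/24}).
\]
As \(\log M\ge40\), the total variation distance is at most \(\frac12\sqrt{\chi^2}<0.008\).

Under the alternative, a given coordinate is marked and vanishes on the whole sample with probability
\[
\pi(1-2q)^n\ge\pi e^{-4qn}=M^{-11/12}.
\]
Such a coordinate therefore exists with probability at least \(1-\exp(-M^{1/12})>0.999\). The point mass on it has divergence \(K\) and gap \(2wq\). Since \(C\) is valid for each fixed set of marks, \(\mathbb P_1(C(S)\ge2wq)\ge0.999-\delta\). Under \(\mathcal D_0^n\), the same event has probability at least \(0.99-\delta\). Together with \(G_S^+(K)\le wq\), this proves the theorem.

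\subsection{Proposition~\ref{prop:approx}}

Define vectors in \(\mathbb R^n\) by \(x_i(b)=\ell(b,Z_i)-\frac12\) and \(y_i(b)=\bar\ell_i(\phi(b))-\frac12\). Subtracting \(\frac12\) from the loss does not change \(A_S\), because \(\E\sum_i\sigma_i=0\). Fix \(T_1>T_2>0\), and put \(\tau_1=T_1-T_2\), \(\tau_2=T_2\) and \(\alpha=\tau_1/T_1\). Let
\[
Y=\alpha\,\sigma\cdot y-\frac{\alpha^2|y|^2}{2\tau_1},\qquad
Y'=\sigma\cdot(x-\alpha y)-\frac{|x-\alpha y|^2}{2\tau_2}.
\]
The function \(Y\) depends only on \(\phi(b)\). The Gibbs principle on \(U_1\), Jensen's inequality and \(\cosh t\le e^{t^2/2}\) give
\[
\E_\sigma\Phi_{(\tau_1,0)}(Y)\le\tau_1\log\E_P\E_\sigma e^{Y/\tau_1}\le0.
\]
In the same way, \(\E_\sigma\Phi_{(0,\tau_2)}(Y')\le0\). Expanding the squares shows that, \(P\)-almost surely,
\[
\sigma\cdot x-Y-Y'=\frac{|x|^2}{2T_1}+\Bigl(\frac1{T_2}-\frac1{T_1}\Bigr)\frac{|x-y|^2}{2}
\le n\Bigl(\frac{1/4-\varepsilon^2}{2T_1}+\frac{\varepsilon^2}{2T_2}\Bigr).
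\]
By \eqref{eq:hom},
\[
A_S(K^u,K^b)\le\frac{T_1K^u}{n}+\frac{1/4-\varepsilon^2}{2T_1}+\frac{T_2\Delta_\phi}{n}+\frac{\varepsilon^2}{2T_2}.
\]
The unconstrained minimizers are \(T_1^2=n(1/4-\varepsilon^2)/(2K^u)\) and \(T_2^2=n\varepsilon^2/(2\Delta_\phi)\). They satisfy \(T_1\ge T_2\) exactly when \(\Delta_\phi\ge4\varepsilon^2K^b\). Substituting them, and taking limits in the boundary cases, gives \eqref{eq:approx}.

\subsection{Proposition~\ref{prop:wide}}

Changing one unit changes \(\widehat R_S\) by at most \(2\Lambda/N\). Hence
\[
\log\E_Pe^{\lambda(\widehat R_S-\widehat R_S(P))}\le\frac{\lambda^2\Lambda^2}{2N}\qquad\text{for all }\lambda\in\mathbb R.
\]
Since \(\widehat R_S\) is a function on \(U_1\), the Gibbs principle on \(U_1\) and optimization in \(\lambda\) give \eqref{eq:Klarge}.

For \eqref{eq:wide}, we need a log-partition version of Maurer's vector contraction inequality \cite{Mau2}. A related estimate for deterministic networks of infinite width appears in \cite{CCGZ}. Let \(\mu\) be a probability measure. Let \(f\) and \(F\) be bounded functions, with values in \(\mathbb R\) and \(\mathbb R^d\), such that \(|f(b)-f(b')|\le|F(b)-F(b')|\). For \(\xi\) uniform on \(\{\pm1\}^d\), we claim that
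\begin{equation}\label{eq:contr}
\E_\sigma\log\E_\mu e^{\sigma f}\le\E_\xi\log\E_\mu e^{\sqrt2\,\xi\cdot F}.
\end{equation}
Write \(D=F(b)-F(b')\), where \(b,b'\) are independent with law \(\mu\). Pairing opposite signs shows that the two sides of \eqref{eq:contr} equal
\[
\tfrac12\log\E_{b,b'}\cosh\bigl(f(b)-f(b')\bigr)
\qquad\text{and}\qquad
\tfrac12\E_\xi\log\E_{b,b'}\cosh(\sqrt2\,\xi\cdot D).
\]
The map \(g\mapsto\log\E_{b,b'}e^g\) is convex, so the second expression is at least
\[
\tfrac12\log\E_{b,b'}\exp\bigl(\E_\xi\log\cosh(\sqrt2\,\xi\cdot D)\bigr).
\]
Szarek's inequality \cite{Sz} states that \(\sqrt2\,\E_\xi|\xi\cdot D|\ge|D|\). Since \(\log\cosh\) is even, convex and increasing on \([0,\infty)\), the inner expectation is at least \(\log\cosh|D|\). This proves \eqref{eq:contr}.

The integral defining \(A_S\) may be taken on \(\mathcal B\), because the loss factors through \(U_1\). Apply \eqref{eq:contr} for \(i=1,\dots,n\) in turn, each time with \(\mu\) equal to the prior tilted by the other terms. Then use the product form of the prior, and only afterwards apply Jensen's inequality:
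\begin{align*}
\E_\sigma\log\E_P\,e^{\sum_i\sigma_i\ell(\cdot,Z_i)/\tau}
&\le\E_\xi\log\E_{P^b}\exp\Bigl(\frac{\sqrt2\Lambda}{\tau N}\sum_{k,i}\xi_i\cdot h(b_k,Z_i)\Bigr)\\
&=N\,\E_\xi\log\int\exp\Bigl(\frac{\sqrt2\Lambda}{\tau N}\sum_i\xi_i\cdot h(c,Z_i)\Bigr)p(dc)
\le\frac{n\Lambda^2}{\tau^2N}.
\end{align*}
Thus
\[
A_S(K)\le\inf_{\tau>0}\Bigl\{\frac{\tau K}{n}+\frac{\Lambda^2}{\tau N}\Bigr\}=2\Lambda\sqrt{\frac{K}{Nn}},
\]
and the second entry of \eqref{eq:cert} gives \eqref{eq:wide}.

For the lower bound, let \(Z\) be uniform on \(\{1,\dots,2n\}\) and let \(p\) be uniform on \(\{\pm1\}^{2n}\). Take \(h(c,z)=c_z\) and \(\Psi_z(t)=(1+t)/2\) on \([-1,1]\). Put \(\beta=\min\{1,\sqrt{K/(Nn)}\}\). Under \(Q^b\), keep all signs independent. In each unit, give mean \(-\beta\) to the coordinates that occur in \(S\), and mean zero to the others. Each biased sign has divergence at most \(\beta^2\) from a fair one, so \(K_1(Q)\le Nn\beta^2\le K\). At most half of the coordinates occur in \(S\). Hence \(\widehat R_S(Q)=\frac12-\frac\beta2\) and \(R(Q)\ge\frac12-\frac\beta4\), and the gap is at least \(\beta/4\).

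\end{document}
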